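\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Stage-Free Proof of the KKT Error Bound\\ for Smoothed Sign Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{wk24} show that smoothed sign descent, applied to a quadratically parameterized regression problem, converges to an approximate KKT point of a Bregman divergence style function. They bound the error explicitly in terms of the stability constant $\varepsilon$, by cutting the trajectory into stages and estimating the weights at a transition time. We give a short, self-contained proof that uses no stages. It integrates one differential inequality for the logarithm of the ratio of two weights. The argument needs weaker assumptions and gives a smaller bound. In particular, the more complicated of the two terms in the original bound can be dropped.
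\end{abstract}

\section{Introduction}
Mirror descent (MD) takes gradient steps in coordinates supplied by a convex potential \citep{ny83}. It is a standard tool for deciding which solution of an underdetermined regression problem an algorithm selects. For example, gradient descent (GD) on a diagonal linear network is a form of MD in the continuous-time limit, so the solution it selects minimizes a Bregman divergence \citep{woodworth20}.

Smoothed sign descent replaces each gradient component $g$ by $g/(|g|+\varepsilon)$, as ADAM does when its moving averages are switched off. The update is no longer parallel to the gradient, and the argument for GD breaks down. \citet{wk24} recover an approximate version of its conclusion. Their main result (Theorem~3.9) says that the limit satisfies the KKT conditions for a Bregman divergence style function up to an error $\delta\le\max\{|M_+|,|M_-|\}$. Here $M_+$ is affine in $\varepsilon$, and $M_-$ contains terms of order $\sqrt{\varepsilon}$ and $\varepsilon\ln(1/\varepsilon)$.

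Their proof draws on four propositions and six lemmas. It identifies a warm-up stage, a sign descent stage and a convergence stage, and shows that a gradient component which has fallen to $\varepsilon$ never rises again. It then bounds a weight at the last transition time from above through the root of a cubic, and from below through a second cubic and a logarithmic integral.

In this work, we show that all of these steps can be avoided. The error is governed by how far the two growing weights $u_1$ and $u_2$ drift apart. We bound the derivative of $\ln(u_1/u_2)$ by the derivative of an elementary function of $u_1$. The bound holds at all times, so one integration suffices.

The paper makes the following contributions.
\begin{itemize}
\item We prove the main theorem of \citet{wk24} using only calculus and the existence and uniqueness theorem for ODEs.
\item We obtain the stronger conclusion $\delta\le M_+$, under weaker conditions on $\varepsilon$ and the initialization.
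\item We deduce that their bounds which are affine in $\varepsilon$ hold for every admissible $\varepsilon$. They were previously known on a subinterval.
\end{itemize}
Section~2 discusses earlier work and what we take from it. Section~3 states the results, and Section~4 concludes. The two appendices contain the complete proofs.

\section{Related Work}
\citet{gunasekar18} show that an interpolating limit of MD is the solution closest to the initial point in Bregman divergence. \citet{woodworth20} obtain such a characterization for GD on diagonal linear networks. They write each weight as the exponential of an integral of the residual, and our use of logarithms of the weights follows this familiar device. \citet{pesme21} treat stochastic GD with a potential that varies in time. In these works the dual variable moves within the span of the data, which fails for smoothed sign descent.

The closest work is \citet{wk24}, which also has a conference version \citep{wk25}. Our statement numbers and comparisons refer only to the October 2024 preprint. From it we take the potential, the splitting into dominating and non-dominating weights, and the reduction of the KKT error to a scalar $\Delta$. The monotonicity, convergence and ordering of the weights are also theirs (Proposition~3.4 and Lemmas~A.1--A.3), and we reprove what we need in a few lines. Their Lemma~B.1 bounds $u_1'/u_2'$ from below in each stage. Our new ingredient is an upper bound on $\ln(u_1/u_2)$ along the whole trajectory.

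Later studies of sign-based methods address other questions. \citet{jacobs26} describe reparameterized steepest descent, including unsmoothed sign descent, by steepest mirror flows and study escape from saddles. \citet{wang26} find the implicit bias of smoothed sign descent in separable classification when $\varepsilon$ decays during training. We know of no earlier proof of the KKT error bound besides that of Wang and Klabjan.

\section{KKT Error of Smoothed Sign Descent}
\subsection{Background}
For a potential $\Phi$ and a loss $L$, continuous-time MD is the equation $\frac{d}{dt}\nabla\Phi(\bm\beta)=-\nabla L(\bm\beta)$. In linear regression with data matrix $X\in\mathbb R^{N\times D}$ and labels $\bm y$, it keeps $\nabla\Phi(\bm\beta(t))-\nabla\Phi(\bm\beta(0))$ in the row space of $X$. This is the stationarity condition for minimizing the Bregman divergence from $\bm\beta(0)$ subject to $X\bm\beta=\bm y$. For other algorithms, one measures the distance to the row space.

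\begin{definition}[KKT error]\label{def:kkt}
Let $X\bm\beta^*=\bm y$, and let $F$ be differentiable at $\bm\beta^*$. The KKT error of $\bm\beta^*$ for minimizing $F$ subject to $X\bm\beta=\bm y$ is
\[
\delta:=\min_{\bm\nu\in\mathbb R^N}\big\|\nabla F(\bm\beta^*)-X^\top\bm\nu\big\|_2 .
\]
We then say that $\bm\beta^*$ satisfies the $\delta$-KKT conditions.
\end{definition}

\subsection{Problem Setup}
The weights are $\bm w=(\bm w^+,\bm w^-)\in\mathbb R^{2D}$. With $\odot$ denoting the entrywise product, the regression parameter and the loss are
\[
\bm\beta=\bm w^+\odot\bm w^+-\bm w^-\odot\bm w^-,\qquad L(\bm w)=\tfrac14\|X\bm\beta-\bm y\|_2^2 .
\]
Given $\varepsilon>0$ and $\alpha>0$, smoothed sign descent in continuous time is the entrywise equation
\begin{equation}\label{eq:flow}
\frac{d\bm w}{dt}=-\frac{\nabla L(\bm w)}{|\nabla L(\bm w)|+\varepsilon\bm 1},\qquad \bm w(0)=\alpha\bm 1 .
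\end{equation}
The right-hand side is bounded and locally Lipschitz, so there is a unique solution for all $t\ge0$. It starts at $\bm\beta_0:=\bm\beta(0)=\bm 0$. We ask two questions.
\begin{enumerate}
\item How far apart can the growing weights of two features drift?
\item What does this imply for the KKT error of the limit?
\end{enumerate}

\subsection{Main Results}
We use the data model of \citet[Assumptions~3.2 and~3.8]{wk24}, in which $X^\top X$ consists of $2\times2$ blocks of rank one, one for each example.

\begin{assumption}\label{ass:data}
Every label $y^{(n)}$ is non-zero. Row $n$ of $X$ has exactly two non-zero entries, and the supports of the rows partition the columns. We write these entries as
\[
\big(x^{(n)}_1,x^{(n)}_2\big)=\sqrt{\lambda_n}\,(\cos\theta_n,\sin\theta_n),\qquad \lambda_n>0,\quad |\cos\theta_n|\ge|\sin\theta_n|>0 .
\]
\end{assumption}

\begin{assumption}\label{ass:scale}
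For each $n$, with $R_n:=\lambda_n^{-1/4}|y^{(n)}|^{1/2}$,
\[
\frac{2\varepsilon}{|x^{(n)}_2y^{(n)}|}\le\alpha\le\frac{R_n}{4}.
\]
\end{assumption}

Assumption~3.3 of \citet{wk24} consists of an upper bound on $\varepsilon$ together with
\[
\frac{9\varepsilon}{4|x^{(n)}_iy^{(n)}|}\le\alpha\le\frac13\sqrt{\frac{|y^{(n)}|}{2\big(|x^{(n)}_1|+|x^{(n)}_2|\big)}}\qquad(i=1,2).
\]
It implies ours, because $9/4>2$, $|x^{(n)}_1|+|x^{(n)}_2|\ge\sqrt{\lambda_n}$ and $3\sqrt2>4$.

Their main theorem concerns $N=1$. We take $N=1$ and drop the index $n$ until the last paragraph of this section. We abbreviate
\[
c:=|\cos\theta|,\quad s:=|\sin\theta|,\quad a_1:=|x_1|=\sqrt\lambda\,c,\quad a_2:=|x_2|=\sqrt\lambda\,s,\quad b:=|y|=\sqrt\lambda\,R^2 .
\]

\subsubsection{Ratio of the Dominating Weights}\label{sec:ratio}
Let $\sigma_i:=\sgn(x_iy)$. Put $(u_i,v_i):=(w_i^+,w_i^-)$ if $\sigma_i=1$, and $(u_i,v_i):=(w_i^-,w_i^+)$ otherwise. We call $u_i$ the dominating weight. Then $\beta_i=\sigma_i(u_i^2-v_i^2)$ and $L=r^2/4$, where
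\begin{equation}\label{eq:residual}
r:=b-a_1(u_1^2-v_1^2)-a_2(u_2^2-v_2^2).
\end{equation}
Equation \eqref{eq:flow} becomes
\begin{equation}\label{eq:uv}
u_i'=\frac{a_iu_ir}{|a_iu_ir|+\varepsilon},\qquad v_i'=-\frac{a_iv_ir}{|a_iv_ir|+\varepsilon},\qquad u_i(0)=v_i(0)=\alpha .
\end{equation}
The next two propositions hold for all $\varepsilon,\alpha>0$ and are proved in Appendix~\ref{app:A}.

\begin{proposition}\label{prop:monotone}
The functions $r,u_i,v_i$ are positive, each $u_i$ is strictly increasing, each $v_i$ is strictly decreasing, and
\begin{equation}\label{eq:size}
a_1(u_1^2-\alpha^2)+a_2(u_2^2-\alpha^2)\le b .
\end{equation}
As $t\to\infty$, the weights have finite limits $u_i^\infty,v_i^\infty$, and $r\to0$.
\end{proposition}

\begin{proposition}[Ratio bound]\label{prop:ratio}
For all $t\ge0$,
\[
0\le\ln\frac{u_1(t)}{u_2(t)}\le\Big(1-\frac{a_2}{a_1}\Big)\Big(\frac{\varepsilon}{\alpha a_2b}+1\Big).
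\]
\end{proposition}

The idea is as follows. The growth rate of $\ln(u_1/u_2)$ is at most that of $(1-a_2/a_1)\ln u_1$, damped by the factor $\varepsilon/(a_2u_1r+\varepsilon)$. When $r$ is large, this factor is of order at most $\varepsilon/u_1$. When $r$ is small, $u_1$ is already large and $\ln u_1$ has little room left to grow. The single inequality $b\le r+2a_1u_1^2$ covers both situations, so we never need to know when one gives way to the other.

\subsubsection{Characterization of the Convergent Solution}\label{sec:kkt}
For $t\in[0,\infty]$, \citet{wk24} define a potential and a Bregman divergence style function by
\begin{align*}
\Phi_t(\bm\beta)&:=\frac23\sum_{i=1}^D\big(|\beta_i|+v_i(t)^2\big)^{3/2},\\
E(\bm\beta,\bm\beta_0)&:=\Phi_\infty(\bm\beta)-\Phi_0(\bm\beta_0)+\langle\nabla\Phi_0(\bm\beta_0),\bm\beta_0-\bm\beta\rangle .
\end{align*}
For $t\in(0,\infty]$, Proposition~\ref{prop:monotone} gives $u_i(t)>v_i(t)\ge0$. Thus $\beta_i(t)$ has sign $\sigma_i$ and $|\beta_i(t)|+v_i(t)^2=u_i(t)^2$, so that
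\begin{equation}\label{eq:dual}
\nabla\Phi_t(\bm\beta(t))=\bm\sigma\odot\bm u(t).
\end{equation}
The function $\Phi_0$ has a corner at $\bm\beta_0=\bm0$. The symbol $\nabla\Phi_0(\bm\beta_0)$ denotes the subgradient $\alpha\bm\sigma$, which is the limit of \eqref{eq:dual} as $t\downarrow0$. This is the value used in the proof of their Theorem~3.9.

\begin{theorem}\label{thm:main}
Let $N=1$, and let Assumptions~\ref{ass:data} and~\ref{ass:scale} hold. Then $\bm\beta(t)$ converges to a point $\bm\beta^\infty$ with $X\bm\beta^\infty=\bm y$. This point satisfies the $\delta$-KKT conditions for
\begin{equation}\label{eq:problem}
\min_{\bm\beta:\,X\bm\beta=\bm y}E(\bm\beta,\bm\beta_0)
\end{equation}
with
\[
\delta\;\le\;(c-s)\Big(R-\frac\alpha2\Big)\;\le\;M_+:=(c-s)\Big(\lambda^{-\frac14}|y|^{\frac12}-\frac{\sqrt2\,\varepsilon}{4\lambda^{\frac12}|y|}\Big).
\]
\end{theorem}

In particular, $\delta\le\max\{|M_+|,|M_-|\}$ for any number $M_-$. Theorem~3.9 of \citet{wk24} is this statement with
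\[
M_-=(c-s)\big((2\lambda)^{-\frac14}|y|^{\frac12}-\alpha\big)-2\sqrt{\frac{2\varepsilon}{\lambda^{\frac34}s|y|^{\frac12}}}-\frac{3\sqrt2\,\varepsilon}{\lambda^{\frac12}s|y|}\ln\frac{\lambda^{\frac14}s|y|^{\frac32}}{\sqrt2\,\varepsilon}.
\]

The proof is in Appendix~\ref{app:B}. Like the original, it starts from $\delta=|\Delta|$ with $\Delta=c(u_2^\infty-\alpha)-s(u_1^\infty-\alpha)$. The left inequality of Proposition~\ref{prop:ratio} bounds $\Delta$, and the right one bounds $-\Delta$. Both bounds carry the factor $c-s$, which is why $M_+$ alone suffices. We neither use nor reprove the intermediate estimate $\Delta\ge M_-$ of the original proof.

\begin{corollary}\label{cor:eps}
For every $\varepsilon$ allowed by Assumption~\ref{ass:scale},
\[
\delta\le(c-s)\Big(R-\frac{\varepsilon}{\lambda^{\frac12}s|y|}\Big).
\]
\end{corollary}

Corollary~3.10 of \citet{wk24} gives $\delta\le M_+$ on some subinterval of the admissible values of $\varepsilon$. Corollary~\ref{cor:eps} covers all of them, and its coefficient of $\varepsilon$ is at least four times as large because $s\le1/\sqrt2$. Both affine bounds follow from the bound $(c-s)(R-\alpha/2)$, which does not involve $\varepsilon$. They therefore do not by themselves show that $\delta$ decreases in $\varepsilon$ at fixed $\alpha$.

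\paragraph{Extension to $N>1$} Different examples act on different coordinates, so the theorem applies to each block. Let $M_+^{(n)}$ be the value of $M_+$ for the $n$-th example. The following statement contains Corollaries~3.11 and~3.12 of \citet{wk24}.

\begin{corollary}\label{cor:N}
Under Assumptions~\ref{ass:data} and~\ref{ass:scale}, for any $N$, the parameter $\bm\beta(t)$ converges to a solution of $X\bm\beta=\bm y$ whose KKT error $\bar\delta$ for \eqref{eq:problem} satisfies
\[
\bar\delta\le\Big(\sum_{n=1}^N\big(M_+^{(n)}\big)^2\Big)^{1/2}\le\sum_{n=1}^NM_+^{(n)} .
\]
\end{corollary}

\section{Conclusion}
The KKT error bound of Wang and Klabjan follows from the monotonicity of the weights and one estimate on their ratio. Their three stages describe the shape of the trajectory, but are not needed to bound the error of its limit. Working without them also removes the term $M_-$ and extends the affine bound to every admissible stability constant. Like the original, our proof concerns continuous time and block-structured data.

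\appendix
\section{Proof of Results in Section~\ref{sec:ratio}}\label{app:A}

\subsection{Proof of Proposition~\ref{prop:monotone}}
\begin{proof}
Every point with $r=0$ is an equilibrium of \eqref{eq:uv}. Since $r(0)=b>0$, uniqueness gives $r>0$ at all times. Each weight solves an equation $z'=k(t)z$ with $k$ continuous, so it stays positive. Hence $u_i'>0>v_i'$.

Substituting $r>0$ and $0<v_i\le\alpha$ in \eqref{eq:residual} gives \eqref{eq:size}. The weights are thus monotone and bounded, so they converge, and so does $r$. If the limit of $r$ were positive, then $u_1'$ would have a positive limit and $u_1$ would be unbounded. Therefore $r\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ratio}}
\begin{proof}
Let $\rho:=\ln(u_1/u_2)$. Then $\rho(0)=0$, and \eqref{eq:uv} gives
\begin{equation}\label{eq:rho}
\rho'=\frac{r}{u_1r+\varepsilon/a_1}-\frac{r}{u_2r+\varepsilon/a_2}.
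\end{equation}
Since $a_1\ge a_2$, we have $\rho'\ge0$ whenever $\rho\le0$. So $\rho$ never becomes negative, that is, $u_2\le u_1$.

Replacing $u_2$ by $u_1$ can therefore only increase the right-hand side of \eqref{eq:rho}. This yields
\[
\rho'\le\frac{r}{u_1r+\varepsilon/a_1}\cdot\frac{\varepsilon/a_2-\varepsilon/a_1}{u_1r+\varepsilon/a_2}
=\Big(1-\frac{a_2}{a_1}\Big)\frac{u_1'}{u_1}\cdot\frac{\varepsilon}{a_2u_1r+\varepsilon}.
\]
By \eqref{eq:residual}, $b\le r+a_1u_1^2+a_2u_2^2\le r+2a_1u_1^2$. Hence
\[
\frac{\varepsilon b}{a_2u_1r+\varepsilon}
\le\frac{\varepsilon r}{a_2u_1r+\varepsilon}+\frac{2\varepsilon a_1u_1^2}{a_2u_1r+\varepsilon}
\le\frac{\varepsilon}{a_2u_1}+2a_1u_1^2 .
\]
As $u_1'>0$, the last two displays combine to
\[
\rho'\le\Big(1-\frac{a_2}{a_1}\Big)\frac{d}{dt}\Big(-\frac{\varepsilon}{a_2b\,u_1}+\frac{a_1u_1^2}{b}\Big).
\]
Integrating from $0$ to $t$, we obtain
\[
\rho(t)\le\Big(1-\frac{a_2}{a_1}\Big)\Big(\frac{\varepsilon}{\alpha a_2b}+\frac{a_1\big(u_1(t)^2-\alpha^2\big)}{b}\Big).
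\]
The last fraction is at most $1$ by \eqref{eq:size}.
\end{proof}

\section{Proof of Results in Section~\ref{sec:kkt}}\label{app:B}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:eps}}
\begin{proof}
By Proposition~\ref{prop:monotone}, $\bm\beta^\infty$ exists and $X\bm\beta^\infty=\bm y$. Write $U_i:=u_i^\infty$. By \eqref{eq:dual}, the gradient of $E(\cdot,\bm\beta_0)$ at $\bm\beta^\infty$ has entries $\sigma_i(U_i-\alpha)$. The row space of $X$ is the line spanned by $(\sigma_1c,\sigma_2s)$, which has unit normal $(-\sigma_1s,\sigma_2c)$. Therefore
\[
\delta=|\Delta|,\qquad \Delta:=c(U_2-\alpha)-s(U_1-\alpha).
\]

Assumption~\ref{ass:scale} says that $\varepsilon/(\alpha a_2b)\le1/2$ and $\alpha\le R/4$. Proposition~\ref{prop:ratio} then gives $0\le1-U_2/U_1\le\ln(U_1/U_2)\le\frac32(1-s/c)$, so
\begin{equation}\label{eq:gap}
0\le c(U_1-U_2)\le\tfrac32(c-s)U_1 .
\end{equation}
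Dividing \eqref{eq:size} by $\sqrt\lambda$ gives $c(U_1^2-\alpha^2)+s(U_2^2-\alpha^2)\le R^2$. Since $U_1\ge U_2\ge\alpha$, $c+s\ge1$ and $c\ge1/\sqrt2>2/3$, it follows that
\begin{equation}\label{eq:U}
U_2^2\le R^2+\alpha^2\le\big(R+\tfrac\alpha2\big)^2,\qquad
U_1^2\le\tfrac32R^2+\alpha^2\le\big(\tfrac54R\big)^2 .
\end{equation}

From \eqref{eq:gap}, \eqref{eq:U} and $\alpha\le R/4$ we get
\begin{align*}
\Delta&\le(c-s)(U_2-\alpha)\le(c-s)\big(R-\tfrac\alpha2\big),\\
-\Delta&=c(U_1-U_2)-(c-s)(U_1-\alpha)
\le(c-s)\big(\tfrac12U_1+\alpha\big)\le\tfrac78(c-s)R\le(c-s)\big(R-\tfrac\alpha2\big).
\end{align*}
Thus $\delta\le(c-s)(R-\alpha/2)$. Finally,
\[
\frac\alpha2\ge\frac{\varepsilon}{\lambda^{\frac12}s|y|}\ge\frac{\sqrt2\,\varepsilon}{4\lambda^{\frac12}|y|},
\]
which gives Corollary~\ref{cor:eps} and the comparison with $M_+$.
\end{proof}

\noindent\textbf{Remark.} The range of $\varepsilon$ in Assumption~3.3 of \citet{wk24} formally includes $0$. At $\varepsilon=0$ we read \eqref{eq:flow} as sign descent with $\sgn(0)=0$. Then $u_i=\alpha+t$ and $v_i=\max\{\alpha-t,0\}$ until $r$ vanishes, and the weights are constant afterwards. Inequality \eqref{eq:size} still holds, and \eqref{eq:gap} is trivial because $U_1=U_2$. The rest of the proof is unchanged.

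\subsection{Proof of Corollary~\ref{cor:N}}
\begin{proof}
The loss is a sum of $N$ terms in disjoint sets of weights, and \eqref{eq:flow} acts entrywise. Each block therefore follows the dynamics for a single example. By Theorem~\ref{thm:main}, it converges to an interpolating point with KKT error $\delta_n\le M_+^{(n)}$. The function $E$ is a sum over blocks, and the multiplier $\nu_n$ in Definition~\ref{def:kkt} affects only block $n$. Hence $\bar\delta^{\,2}=\sum_n\delta_n^2$, which gives the first inequality. The second holds because every $M_+^{(n)}$ is non-negative.
\end{proof}

\end{document}
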